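# The Exact Trade-Off Between Confidentiality and Randomness in the Qutrit Platypus Broadcast Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender who must keep a message from a third party usually has to spend local randomness. We determine this cost for the quantum broadcast channel given by the qutrit platypus isometry with parameter $s\in(0,1/2]$. The third party holds the whole environment, codewords are pure, and error and leakage vanish over many channel uses. The channel is not degradable, and its private capacity exceeds its quantum capacity. For every $s$, and without a common message, we find the capacity region of a private message, a confidential message and dummy randomness. The region needs no regularization. It gives the whole curve along which the confidential rate rises from the quantum capacity to the private capacity as randomness is supplied. For $s=1/2$ we find the full four-rate region, including a common message decoded by both receivers. For every $s$ we also obtain the region for simultaneous classical and quantum transmission. The converses rest on sharp entropy inequalities for mixtures of many-qubit states, which we derive from a nonlinear logarithmic Sobolev inequality.

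## I. Introduction

Suppose that Alice sends a message to Bob over a channel that also reaches Charlie, who must learn nothing about it. Wyner [1] showed how to do this by choosing at random among several codewords for each message. Csiszár and Körner [2] treated general broadcast channels, added a common message, and found that Alice may have to inject further noise at the input. Both works take randomness to be free. Bloch and Kliewer [3] limited its rate, and Watanabe and Oohama [4] solved the classical problem completely. Their single-letter region relates the rates of a common message, a private message that need not be secret, a confidential message, and dummy randomness.

For quantum channels with free randomness, Cai, Winter and Yeung [5] and Devetak [6] gave a regularized formula for the private capacity. Salek, Hsieh and Fonollosa [7] posed the four-rate problem for quantum broadcast channels. Their asymptotic region is a union over all block lengths, so it leaves open what the trade-off is for a given channel.

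The question has a particular meaning when Charlie holds the whole environment. Devetak's quantum codes replace the random choice of a codeword by a superposition, and so they send confidential messages at the quantum capacity with no randomness. Atif, Pradhan and Winter [8] found a related saving in soft covering. Randomness is therefore what separates the private capacity from the quantum capacity. For degradable channels the two capacities coincide [9], and randomness does not raise the confidential rate. Channels on which they differ are known [10], [11], but these lie outside the classes for which the usual additivity arguments work.

A basic example is the platypus channel [12]–[14]. Leditzky, Leung, Siddhu, Smith and Smolin [14] showed that its private capacity is one bit, and they reduced its quantum capacity to the spin alignment conjecture. They also showed that its coherent information is superadditive with other channels [15]. Special cases of the conjecture are treated in [16], [18], and a stronger version is false [17]. The title of a preprint of Tripodo [19], which we know only through its citation in [18], announces exact additivity of the coherent information of platypus channels. We therefore claim no priority for the quantum capacity itself. That quantity is only one end of the trade-off. Spin alignment concerns pure states, whereas the rest of the trade-off requires a sharp bound for mixed states of prescribed entropy.

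In this work we determine the trade-off for the qutrit platypus channel. Theorem 1 gives the region without a common message for every $s\in(0,1/2]$, and Theorem 2 gives the whole four-rate region for $s=1/2$. To our knowledge, this is the first exact trade-off between randomness and confidentiality for a channel whose quantum and private capacities differ. For example, at $s=1/2$ Alice can send about $0.694$ confidential bits per use without randomness. To reach one bit she needs exactly half a random bit per use.

The difficulty is in the converse. The classical proof conditions on other channel outputs. Here those outputs can be entangled with the current input, and the resulting conditional entropies can be negative. We instead differentiate a dual functional along a path of parameters, as in Gross's proof of hypercontractivity [21], and control the derivative by a nonlinear logarithmic Sobolev inequality. Inequalities of this kind, with a different energy term, are due to Polyanskiy and Samorodnitsky [22], Beigi [23] and Fang [24]. Bao, Dong, Ou and Yao [25] applied Gross's method to sums over subsets of qubits. Our proof also borrows King's device of measuring one qubit in an unbiased basis [26], and it uses Frenkel's integral formula for the relative entropy [27].

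Section II collects definitions and the entropy inequalities, and Section III states the task and the main results. Sections IV and V prove achievability and the converse. Section VI draws consequences, and Section VII concludes. The new lemmas of Section II are proved in the appendix.

## II. Miscellaneous Definitions and Lemmas

Logarithms are natural, so one bit is $\log 2$. We write $S$ for the von Neumann entropy, $H$ for the entropy of a classical variable, $D$ for the relative entropy and $h$ for the binary entropy. Let $\tau_x=\mathrm{diag}(1-x,x)$. Fix $s\in(0,1/2]$ and put

$$
\lambda(x)=\log\frac{1-x}{x},\qquad g(x)=x^s(1-x)^{1-s},
$$

$$
q(v,t)=vs+(1-v)t,\qquad \chi(v,t)=h(q(v,t))-vh(s)-(1-v)h(t).
$$

The function $g$ increases on $[0,s]$ and has its maximum at $s$. We have $\chi\ge0$, and for $0<v<1$ equality holds only at $t=s$. Wootters' function [29] is defined on $[0,1]$ by $\mathcal E(2\sqrt{x(1-x)})=h(x)$.

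**Lemma 1.** (a) On $[0,s]$, $h(x)$ is an increasing convex function of $g(x)$. In particular, $\mathcal E$ is increasing and convex.

(b) The function $\mathcal E'(\xi)-\mathcal E(\xi)/\xi$ is nonnegative and nondecreasing on $(0,1)$.

**Lemma 2** (Frenkel [27], in the form of [28]). For positive definite states $\rho$ and $\sigma$,

$$
D(\rho\|\sigma)=\int_1^\infty\Big(\frac1\gamma\mathrm{Tr}(\rho-\gamma\sigma)_++\frac1{\gamma^2}\mathrm{Tr}(\sigma-\gamma\rho)_+\Big)\,d\gamma ,
$$

where $X_+$ is the positive part of $X$. The same formula holds for probability densities.

The equivocation of a fair bit encoded in $\rho_0$ or $\rho_1$ is

$$
\mathrm{eq}(\rho_0,\rho_1)=\log2+\tfrac12S(\rho_0)+\tfrac12S(\rho_1)-S\big(\tfrac{\rho_0+\rho_1}2\big).
$$

**Lemma 3.** For positive definite states $\rho_0,\rho_1,\alpha$,

$$
\mathrm{eq}(\rho_0,\rho_1)\ge\mathcal E\big(e^{-\frac12D(\alpha\|\rho_0)-\frac12D(\alpha\|\rho_1)}\big).
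$$

**Lemma 4** (Nonlinear logarithmic Sobolev inequality). For a positive definite state $\omega$ of $k$ qubits, let

$$
g_i(\omega)=\mathrm{Tr}\exp\big(\mathrm{Tr}_i[\tau_s^{(i)}\log\omega]\big),
$$

where $\tau_s^{(i)}$ acts on qubit $i$. There are $x_i\in(0,s]$ with $g(x_i)=g_i(\omega)$, and they satisfy

$$
S(\omega)\ge\sum_{i=1}^k h(x_i).
$$

We identify a string $y\in\{0,1\}^n$ with the set of its ones. Positions in $y$ are called *open*, and positions in $y^c$ are called *closed*.

**Definition 1.** A *flagged state* consists of a finite random variable $U$, a random string $\mathbf Y\in\{0,1\}^n$, and $n$ qubits $C^n$. Given $(U,\mathbf Y)=(u,y)$, the qubits are in the state

$$
\omega_{u,y}\otimes\tau_s^{\otimes y^c},
$$

where $\omega_{u,y}$ is an arbitrary state of the open qubits. The *profile* of the flagged state is

$$
\nu=\tfrac1n\mathbb E|\mathbf Y^c|,\qquad \eta=\tfrac1nH(\mathbf Y|U),\qquad r=\tfrac1n\mathbb E\,S(\omega_{U,\mathbf Y}),\qquad \zeta=\tfrac1nS(C^n|U).
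$$

The states $\omega_{u,y}$ may be entangled, and they need not be marginals of a common state. Every profile satisfies $\eta\le h(\nu)$ and $\zeta\ge r+\nu h(s)$. The next two lemmas play the role of Mrs. Gerber's lemma [30].

**Lemma 5.** Let $(\nu,\eta,r,\zeta)$ be the profile of a flagged state. If $t\in[0,s]$ and $(1-\nu)h(t)\le r$, then

$$
\eta-\zeta\le h(\nu)-h(q(\nu,t)).
$$

**Lemma 6.** Let $s=1/2$.

(a) Every profile satisfies $\eta+r+\nu\log2\le2\zeta$.

(b) Let $0<v<1$, $0<t<1/2$ and $q=q(v,t)$, and assume $v\ge2q(1-q)$. There are $a,b\in(0,1/2]$, depending only on $v$ and $t$, such that every profile satisfies, with $\phi=\nu/v$,

$$
\zeta-\phi h(q)\ \ge\ a\,[\eta-\phi h(v)]+b\,[r-\phi(1-v)h(t)].
$$

Equality holds in Lemma 5 when the flags are independent and identically distributed and each open qubit is independently in the state $\tau_t$. Equality holds in Lemma 6(b) when a fraction $\phi$ of the positions is used in this way, with closing probability $v$, and the rest are open and pure.

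## III. Information-Processing Task, Code Definition and Main Results

Alice's input $A$ has the basis $|*\rangle,|0\rangle,|1\rangle$. Bob receives a qutrit $B$ and Charlie a qubit $C$. Up to a relabelling of bases, the platypus isometry of [14] is

$$
|*\rangle\mapsto\sqrt{1-s}\,|0\rangle^B|0\rangle^C+\sqrt s\,|1\rangle^B|1\rangle^C,\qquad |j\rangle\mapsto|2\rangle^B|j\rangle^C\quad(j=0,1).
\tag{1}
$$

The *flag* is $0$ on $|*\rangle$ and $1$ on the span of $|0\rangle,|1\rangle$. Bob can read it by testing for $|2\rangle$. At a closed position Charlie receives $\tau_s$, and at an open position he receives Alice's qubit without noise.

**Definition 2.** A code of length $n$ has a common message $M_0$, a private message $M_1$, a confidential message $M_{\rm s}$ and a dummy message $M_{\rm d}$. These are independent and uniform on sets of sizes $N_0,N_1,N_{\rm s},N_{\rm d}$. The encoder assigns a pure state of $A^n$ to each quadruple. Bob measures $B^n$ to estimate $M=(M_0,M_1,M_{\rm s})$, and Charlie measures $C^n$ to estimate $M_0$.

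A nonnegative quadruple $(R_0,R_1,R_{\rm s},R_{\rm d})$ is *achievable* if there is a sequence of codes whose error probabilities tend to zero, for which

$$
\big\|\rho^{M_{\rm s}M_0C^n}-\rho^{M_{\rm s}}\otimes\rho^{M_0C^n}\big\|_1\to0,
\tag{2}
$$

and whose sizes satisfy

$$
\liminf\tfrac1n\log N_0\ge R_0,\quad \lim\tfrac1n\log N_1=R_1,\quad \liminf\tfrac1n\log N_{\rm s}\ge R_{\rm s},\quad \limsup\tfrac1n\log N_{\rm d}\le R_{\rm d}.
$$

This is the asymptotic task of [7], with the rate conventions of [4] and with secrecy averaged over $M_0$. We require pure codewords because an encoder that could prepare mixed states for free would never need $M_{\rm d}$.

**Theorem 1** (No common message). For the channel (1) with $0<s\le1/2$, the quadruple $(0,R_1,R_{\rm s},R_{\rm d})$ is achievable if and only if there are $v\in[0,1]$ and $t\in[0,s]$ such that

$$
R_1+R_{\rm s}\le h(v),\qquad R_{\rm s}\le h(v)-\chi(v,t),\qquad R_{\rm d}\ge(1-v)h(t).
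$$

**Theorem 2** (All four rates). For the channel (1) with $s=1/2$, the quadruple $(R_0,R_1,R_{\rm s},R_{\rm d})$ is achievable if and only if there are $\phi,v\in[0,1]$ and $t\in[0,1/2]$ such that, with $q=q(v,t)$ and $\chi=\chi(v,t)$,

$$R_0\le\log2-\phi h(q),\tag{3}$$

$$R_0+R_1+R_{\rm s}\le\min\{h(\phi v),\ \log2-\phi h(q)+\phi h(v)\},\tag{4}$$

$$R_{\rm s}\le\phi\,[h(v)-\chi],\tag{5}$$

$$R_0+R_{\rm s}\le h(\phi v)-\phi\chi,\tag{6}$$

$$R_{\rm d}\ge\phi(1-v)h(t).\tag{7}$$

**Remark 1.** The converses use the randomness constraint only as a bound on the average entropy of the input state given $M$. They therefore also cover mixed codewords, provided that this entropy is charged to $R_{\rm d}$.

## IV. Achievability

On basis states, and with Bob reading only the flag, (1) is a classical broadcast channel. Its input is $X\in\{*,0,1\}$ and Bob's output is the flag $Y$. Charlie's output $Z$ equals $X$ if $Y=1$, and it is Bernoulli$(s)$ otherwise. We start from the optimal codes for this channel.

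**Lemma 7** (Watanabe and Oohama [4]). Consider a classical broadcast channel and a Markov chain $U\leftrightarrow V\leftrightarrow X\leftrightarrow(Y,Z)$. Put $I_0=\min\{I(U;Y),I(U;Z)\}$, and suppose that

$$
R_0\le I_0,\qquad R_0+R_1+R_{\rm s}\le I(V;Y|U)+I_0,\qquad R_{\rm s}\le I(V;Y|U)-I(V;Z|U),
$$

$$
R_1+R_{\rm d}\ge I(X;Z|U),\qquad R_{\rm d}\ge I(X;Z|V).
$$

Then there are codes with these rates, and with deterministic encoders and decoders, whose error probabilities and leakage $I(M_{\rm s};Z^n)$ tend to zero.

Devetak's superposition of codewords [6] removes the constraint on $R_1+R_{\rm d}$.

**Lemma 8.** For any distribution of $(U,X)$, the following rates are achievable on the channel (1):

$$
R_0\le I_0,\qquad R_0+R_1+R_{\rm s}\le H(Y|U)+I_0,\qquad R_{\rm s}\le H(Y|UZ),\qquad R_{\rm d}\ge H(X|UY).
$$

*Proof.* **Codebook generation:** Take $V=(U,Y)$ and $R_1'=\max\{R_1,I(Y;Z|U)\}$. Since $(Y,Z)$ determines $X$, we have $I(X;Z|V)=H(X|UY)$. Hence Lemma 7 gives classical codes with rates $(R_0,R_1',R_{\rm s},R_{\rm d})$.

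Write their private index as a pair $(m_1,j)$, where $m_1$ has rate $R_1$. If $R_1'=R_1$, the index $j$ is trivial. Otherwise take $N_1=\lceil e^{nR_1}\rceil$ and discard fewer than $N_1$ private indices to ensure divisibility. This is a vanishing fraction of them. Denote the codewords by $x^n(m,j,m_{\rm d})$.

**Encoding:** Given $(m,m_{\rm d})$, let $\mathcal G$ be the set of $j$ for which Bob's classical decoder returns $(m,j)$ from the flags of $x^n(m,j,m_{\rm d})$. Different elements of $\mathcal G$ have different flag strings. Alice sends

$$
|\mathcal G|^{-1/2}\sum_{j\in\mathcal G}|x^n(m,j,m_{\rm d})\rangle .
$$

If $\mathcal G$ is empty, she uses $j=1$.

**Decoding:** Bob measures the flags and Charlie measures in the standard basis. Both then apply the classical decoders.

**Analysis of error and secrecy:** The flag strings in the superposition are distinct. So Bob's measured flags and $C^n$ have exactly the joint state that results from choosing $j$ uniformly in $\mathcal G$. On average, this choice differs from a uniform $j$, in total variation, by at most Bob's classical error probability. The errors and the trace distance in (2) therefore change by $o(1)$.

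In the classical code, Pinsker's inequality makes $M_{\rm s}$ asymptotically independent of $Z^n$. Moreover, $M_0$ equals a function of $Z^n$ with probability tending to one. This gives (2). ∎

*Direct part of Theorem 1.* Take $U$ constant. Let $X=*$ with probability $v$, and let $X$ be Bernoulli$(t)$ otherwise. Then $H(Y)=h(v)$, $I(Y;Z)=\chi(v,t)$ and $H(X|Y)=(1-v)h(t)$. ∎

*Direct part of Theorem 2.* Let $U_0$ consist of a fair bit $T$ and an independent label that is "active" with probability $\phi$. At an inactive position let $X=T$. At an active position let $X=*$ with probability $v$, and otherwise let $X$ be $T$ flipped with probability $t$. Then

$$
I(U_0;Z)=\log2-\phi h(q),\qquad H(Y)=h(\phi v),\qquad H(Y|U_0)=\phi h(v),
$$

$$
H(Y|U_0Z)=\phi[h(v)-\chi],\qquad H(X|U_0Y)=\phi(1-v)h(t).
$$

Suppose that (3)–(7) hold. If $R_0\le I(U_0;Y)$, apply Lemma 8 with $U=U_0$.

Otherwise, (4) gives $R_0=I(U_0;Y)+\beta\phi h(v)$ for some $\beta\in(0,1]$. Let $U$ consist of $U_0$ and a copy of $Y$ that is independently erased with probability $1-\beta$. Then $I_0=I(U;Y)=R_0$ and $H(Y|U)+I_0=h(\phi v)$, while $H(X|UY)$ is unchanged. By (6),

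$$
H(Y|UZ)=(1-\beta)\phi[h(v)-\chi]\ge h(\phi v)-\phi\chi-R_0\ge R_{\rm s}.
$$

So Lemma 8 applies again. ∎

## V. Converse

Measuring the flags on $B^n$ is equivalent to measuring them on $A^n$. For any input state, the outcome $\mathbf Y$ and the system $C^n$ therefore form a flagged state, in which $\omega_y$ is the conditional input state at the open positions.

**Lemma 9.** For every state $\rho$ of $A^n$,

$$
I(\mathbf Y;C^n)\le S(B^n)-h(s)\,\mathbb E|\mathbf Y^c|\le H(\mathbf Y),\qquad \mathbb E\,S(\omega_{\mathbf Y})\le S(\rho).
$$

*Proof.* Dephasing Bob's flags cannot lower his entropy, and given $y$ his entropy is $|y^c|h(s)$. This proves the upper bound on $S(B^n)$.

Let $R$ purify $\rho$. Given $y$, the state of $RA^n$ is pure, so $\mathbb E\,S(\omega_{\mathbf Y})=S(R|\mathbf Y)\le S(\rho)$. By data processing,

$$
S(C^n)-S(B^n)=S(R|B^n)\le S(R|\mathbf Y)=S(C^n|\mathbf Y)-h(s)\,\mathbb E|\mathbf Y^c| ,
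$$

which is the lower bound. ∎

Consider a sequence of codes as in Definition 2. In this section $R_0,R_1,R_{\rm s},R_{\rm d}$ denote the actual rates of the code of length $n$. Let $(\nu,\eta,r,\zeta)$ be its profile with $U=M_0$, and put

$$
r_0=\tfrac1n\mathbb E\,S(\omega_{M,\mathbf Y}),\qquad \ell=\tfrac1nI(M\mathbf Y;C^n|M_0)=\zeta-r_0-\nu h(s)\ge0 .
$$

Concavity of the entropy gives $r_0\le r$, and Lemma 9 gives $r_0\le R_{\rm d}$.

Apply the lower bound of Lemma 9 given $M$. Apply its upper bound first given $M_0$ and then without conditioning. With Fano's inequality, this yields

$$
\begin{aligned}
n(R_1+R_{\rm s})&\le I(M;B^n|M_0)+o(n)\le n\eta-I(\mathbf Y;C^n|M)+o(n),\\
n(R_0+R_1+R_{\rm s})&\le I(M;B^n)+o(n)\le nh(\nu)-I(\mathbf Y;C^n|M)+o(n).
\end{aligned}
$$

Fano's inequality for Charlie gives $nR_0\le I(M_0;C^n)+o(n)\le n(\log2-\zeta)+o(n)$.

By (2) and the continuity of conditional entropy [31], $I(M_{\rm s};C^n|M_0)=o(n)$. Therefore

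$$
n\ell=I(M;C^n|M_0)+I(\mathbf Y;C^n|M)\le nR_1+I(\mathbf Y;C^n|M)+o(n).
$$

Combining these bounds, we have, up to terms that vanish as $n\to\infty$,

$$
\begin{gathered}
R_0\le\log2-\zeta,\qquad R_0+R_1+R_{\rm s}\le\min\{h(\nu),\ \log2-\zeta+\eta\},\\
R_{\rm s}\le\eta-\ell,\qquad R_0+R_{\rm s}\le h(\nu)-\ell,\qquad R_{\rm d}\ge r_0 .
\end{gathered}
\tag{8}
$$

It remains to find, for each $n$, parameters for which (8) implies the inequalities of the theorem. The parameters range over a compact set, so a convergent subsequence then completes the proof.

*Converse of Theorem 1.* Take $v=\nu$. If $r_0\ge(1-\nu)h(s)$, take $t=s$. Then $\chi=0$, and (8) suffices. Otherwise choose $t\in[0,s)$ with $(1-\nu)h(t)=r_0$. Since $r_0\le r$, Lemma 5 gives

$$
\eta-\ell=\eta-\zeta+r_0+\nu h(s)\le h(v)-\chi(v,t).\qquad∎
$$

*Converse of Theorem 2.* Append one channel use whose input is $*,0,1$ with probabilities $\frac14,\frac12,\frac14$. This costs two random bits, leaves the limiting rates unchanged, and makes $\nu,r_0,\ell$ strictly positive.

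Let $\phi_0=\nu+r_0/\log2$, which is at most $1$. For $\phi\in[\phi_0,1]$, define $v\in(0,1)$ and $t\in(0,1/2]$ by

$$
\phi v=\nu,\qquad \phi(1-v)h(t)=r_0 ,
$$

and let $q=q(v,t)$. At $\phi=\phi_0$ we have $t=1/2$ and $\phi h(q)=\zeta-\ell<\zeta$.

If $\phi h(q)\le\zeta$ also at $\phi=1$, take $\phi=1$. Then $\eta\le h(v)$ and $\ell\ge\chi$, so (8) implies (3)–(7).

Otherwise, by continuity, some $\phi\in(\phi_0,1)$ satisfies $\phi h(q)=\zeta$. For this $\phi$ we have $\ell=\phi\chi$ and $t<1/2$. If $v\ge2q(1-q)$, Lemma 6(b) gives $\eta\le\phi h(v)$, and again (8) implies (3)–(7).

In the remaining case, $v<v':=2q(1-q)$. Put $t'=q^2/(1-v')$. Then $q(v',t')=q$ and $t'<t$. Computing the entropy of two independent Bernoulli$(q)$ bits by first asking whether they differ gives

$$
2h(q)=h(v')+v'\log2+(1-v')h(t'),\qquad\text{that is,}\qquad h(v')-\chi(v',t')=h(q).
$$

We check that the parameters $(\phi,v',t')$ work.

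- The bound (3) is unchanged, and (7) becomes weaker.
- The bound (4) holds because $\nu\le\phi v'\le1/2$ and $h(v')\ge h(q)$.
- The bound (5) holds because Lemma 6(a) gives $\eta-\ell\le\zeta=\phi h(q)$.
- For (6), write $h(\nu)-\ell=[h(\phi v)-\phi h(v)]+\phi[h(v)-\chi(v,t)]$. The first bracket is nondecreasing in $v$. The second is at most $h(q)$, by Lemma 6(a) with $n=1$. Hence $h(\nu)-\ell\le h(\phi v')-\phi\chi(v',t')$. ∎

## VI. Analysis of the Regions

Let $P(R_{\rm d})$ be the largest $R_{\rm s}$ for which $(0,0,R_{\rm s},R_{\rm d})$ is achievable.

**Corollary 1.** For $0<s\le1/2$,

$$
P(R_{\rm d})=\max\{h(v)-\chi(v,t):\ 0\le v\le1,\ 0\le t\le s,\ (1-v)h(t)\le R_{\rm d}\}.
$$

The private capacity $\log2$ is reached if and only if $R_{\rm d}\ge h(s)/2$. This cost is strictly larger than the gain $\log2-P(0)$.

*Proof.* The formula is a case of Theorem 1. The value $\log2$ requires $v=1/2$ and $t=s$. Taking $v=1/2$ and $t=0$ gives $\log2-P(0)\le h(s/2)-h(s)/2<h(s)/2$. ∎

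For $s=1/2$, the obvious strategy is to fill every open position with a fair random bit. This is optimal only above a critical rate.

**Corollary 2.** Let $s=1/2$ and $0<u_0\le1/2$. Then $P(u_0\log2)=h(u_0)$ if and only if $\lambda(u_0)\le(1-u_0)\log2$. The threshold is $u_0\approx0.397$, and below it $P(u_0\log2)>h(u_0)$.

*Proof.* Put $u=1-v$, $x=1-2t$ and $k(x)=\log2-h(\frac{1-x}2)$. Then $\chi=uk(x)-k(ux)$, and the constraint reads $uk(x)\ge(u-u_0)\log2$. The point $u=u_0$, $x=0$ gives $h(u_0)$, and smaller $u$ gives less.

Let $\Delta=u-u_0>0$. The function $k$ is a power series in $x^2$ with positive coefficients and no constant term, so $k(ux)\le u^2k(x)$. Hence

$$
\chi\ge(1-u_0-\Delta)\Delta\log2,\qquad h(u)-h(u_0)\le\lambda(u_0)\Delta-2\Delta^2 .
$$

This proves sufficiency. Both bounds are exact to first order in $\Delta$ when the constraint is tight and $x\to0$, which proves necessity. ∎

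The same inequalities evaluate the region of Devetak and Shor [20] for sending classical and quantum information to Bob at rates $R_c$ and $R_q$.

**Corollary 3.** For $0<s\le1/2$, the Devetak–Shor region of the platypus channel is the set of nonnegative pairs such that, for some $\phi,v\in[0,1]$,

$$
R_q\le\phi\,[h(v)-\chi(v,0)],\qquad R_c+R_q\le h(\phi v)-\phi\,\chi(v,0).
$$

In particular, the quantum capacity equals $P(0)$.

*Proof.* By [20], the region is the closure of the union, over $n$ and over input ensembles labelled by $U$, of the sets

$$
0\le nR_c\le I(U;B^n),\qquad 0\le nR_q\le S(B^n|U)-S(C^n|U).
$$

For achievability, use the input $v|*\rangle\langle*|+(1-v)|0\rangle\langle0|$ with probability $\phi$, and $|0\rangle\langle0|$ otherwise. This meets both bounds with equality, and any qubit may instead carry a bit.

For the converse, Lemma 9 gives

$$
R_q\le\eta+\nu h(s)-\zeta,\qquad R_c+R_q\le h(\nu)+\nu h(s)-\zeta .
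$$

We may assume $\nu>0$. Choose $\phi\in[\nu,1]$ such that $\eta=\phi h(v)$ with $v=\nu/\phi$. It suffices to prove $\zeta\ge\phi h(sv)$. For $v=1$ this is the trivial bound $\zeta\ge\nu h(s)$, so let $v<1$.

Write $\tau_s=2s\,\tau_{1/2}+(1-2s)|0\rangle\langle0|$. Reopen each closed position independently with probability $1-2s$ and put $|0\rangle$ there. We obtain a flagged state for the parameter $1/2$, with the same $\zeta$ and with closed fraction $2s\nu$. Let $\tilde\eta$ be its flag entropy per position.

Let $Q=\Pr(Y_i=0\,|\,U,Y_1,\dots,Y_{i-1})$, with $i$ uniformly random. By the chain rule, $\mathbb EQ=\nu$, $\mathbb Eh(Q)=\eta$ and $\tilde\eta\ge\mathbb Eh(2sQ)$. As a function of the decreasing quantity $h(x)/x$, the quantity $h(2sx)/x$ has slope $\log(1-2sx)/\log(1-x)$. This slope is nonincreasing in $x$, being a ratio of power series with nonincreasing coefficient ratios $(2s)^k$. The function is therefore convex. Jensen's inequality, under the law of $Q$ reweighted by $Q/\nu$, gives $\tilde\eta\ge\phi h(2sv)$.

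Finally, apply Lemma 6(b) to the new state with parameters $(2sv,t)$. Its hypothesis holds for all small $t>0$. Letting $t\to0$ gives $\zeta\ge\phi h(sv)$. ∎

## VII. Conclusion

We have evaluated the trade-off posed in [7] for a channel on which randomness raises the confidential rate above the quantum capacity. The optimal codes are classical codes in which the part of the randomness that Bob can decode is replaced by a superposition. No other use of entanglement across the inputs improves on them.

The region with a common message remains open for $s<1/2$. So do the higher-dimensional platypus channels, since the convexity used in our interpolation is special to qubits. We have not proved the spin alignment conjecture for arbitrary fixed weights.

## Appendix: Proof of Lemmas

### A. Proof of Lemma 1

(a) With $\lambda=\lambda(x)$, we have $h'(x)=\lambda$ and

$$
g'(x)=se^{(1-s)\lambda}-(1-s)e^{-s\lambda}.
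$$

As a function of $\lambda\ge0$, the right side is convex and has the value $2s-1\le0$ at zero. Its ratio to $\lambda$ is therefore nondecreasing in $\lambda$. This ratio is positive for $0<x<s$, and $\lambda$ decreases with $x$. Hence $dh/dg$ is positive and nondecreasing in $x$. The statement about $\mathcal E$ is the case $s=1/2$.

(b) Nonnegativity follows from convexity and $\mathcal E(0)=0$. With $z=1-\xi^2$, direct computation gives

$$
\xi\mathcal E'(\xi)-\mathcal E(\xi)=\frac{\operatorname{artanh}\sqrt z}{\sqrt z}+\tfrac12\log(1-z)-\log2=1-\log2-\sum_{k\ge1}\frac{z^k}{2k(2k+1)}=:F(z).
$$

We must show that $F(z)/\sqrt{1-z}$ is nonincreasing. Its derivative has the sign of

$$
2(1-z)F'(z)+F(z)=\tfrac23-\log2+\sum_{k\ge1}\frac{2k-3}{2k(2k+1)(2k+3)}\,z^k .
$$

The coefficients sum to zero, because those of $(1-z)F'$ telescope and $F(1)=0$. The constant term is negative, and the coefficients with $k\ge2$ are positive. So for $0\le z\le1$, each term is at most $z$ times its coefficient, and the sum is at most zero. ∎

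### B. Proof of Lemma 3

Consider the relative Lorenz curves [33]

$$
F_j(x)=\max\{\mathrm{Tr}\rho_jT:\ 0\le T\le\mathbb 1,\ \mathrm{Tr}\,\alpha T=x\},\qquad 0\le x\le1 .
$$

They are concave, with $F_j(0)=0$ and $F_j(1)=1$. Since the states are positive definite, their slopes are bounded above and away from zero. Define probability densities on $[0,1]$ by $f_0(x)=F_0'(x)$ and $f_1(x)=F_1'(1-x)$. For $\gamma\ge0$,

$$
\mathrm{Tr}(\rho_j-\gamma\alpha)_+=\max_x\,[F_j(x)-\gamma x]=\int(f_j-\gamma)_+ .
$$

The identity $\mathrm{Tr}X_+-\mathrm{Tr}(-X)_+=\mathrm{Tr}X$ gives the corresponding equality for $\gamma\alpha-\rho_j$. By Lemma 2, $D(\alpha\|\rho_j)=-\int\log f_j$.

If $0\le T\le\mathbb 1$ and $\mathrm{Tr}\,\alpha T=x$, then

$$
\mathrm{Tr}\rho_0T\le\int_0^xf_0,\qquad \mathrm{Tr}\rho_1T\ge1-F_1(1-x)=\int_0^xf_1 .
$$

Hence, for $\beta_0\ge0\ge\beta_1$,

$$
\mathrm{Tr}(\beta_0\rho_0+\beta_1\rho_1)_+\le\int(\beta_0f_0+\beta_1f_1)_+ .
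$$

The trace identity extends this to $\beta_1\ge0\ge\beta_0$, and it is an equality when the signs agree.

Put $\bar\rho=(\rho_0+\rho_1)/2$ and $\bar f=(f_0+f_1)/2$. Lemma 2 now gives $D(\rho_j\|\bar\rho)\le D(f_j\|\bar f)$. Since $\mathrm{eq}(\rho_0,\rho_1)=\log2-\frac12\sum_jD(\rho_j\|\bar\rho)$, we obtain

$$
\mathrm{eq}(\rho_0,\rho_1)\ge\int\bar f\;\mathcal E\Big(\frac{\sqrt{f_0f_1}}{\bar f}\Big)\ge\mathcal E\Big(\int\sqrt{f_0f_1}\Big)\ge\mathcal E\Big(e^{\frac12\int\log f_0f_1}\Big).
$$

The last two steps use Lemma 1(a) and Jensen's inequality. ∎

### C. Proof of Lemma 4

For any state $\omega$ of $k$ qubits, choose a measurement basis of qubit 1 whose two outcomes are equally likely. Let $J$ be the operator on that qubit with eigenvalues $\pm1$ in this basis. Let $\omega_0,\omega_1$ be the conditional states of the other qubits. Then $\bar\omega=(\omega+J\omega J)/2$ equals $\frac12(\omega_0\oplus\omega_1)$, and so

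$$
S(\omega)=\mathrm{eq}(\omega,J\omega J)+\tfrac12S(\omega_0)+\tfrac12S(\omega_1).
\tag{9}
$$

For positive definite $\omega$, the Gibbs variational principle gives

$$
\xi_i(\omega):=2\,\mathrm{Tr}\exp\big(\tfrac12\mathrm{Tr}_i\log\omega\big)=\max_\beta e^{-D(\tau_{1/2}^{(i)}\otimes\beta\,\|\,\omega)}\le1 ,
$$

where $\beta$ ranges over states of the other qubits. The maximizer is positive definite. We claim that

$$
S(\omega)\ge\sum_i\mathcal E(\xi_i(\omega)).
\tag{10}
$$

The state $\tau_{1/2}^{(1)}\otimes\beta$ commutes with $J$, so Lemma 3 bounds the first term of (9) below by $\mathcal E(\xi_1(\omega))$. For $i\ge2$, data processing and the block structure of $\bar\omega$ give

$$
\xi_i(\omega)\le\xi_i(\bar\omega)=\tfrac12\xi_i(\omega_0)+\tfrac12\xi_i(\omega_1).
$$

Since $\mathcal E$ is increasing and convex, (10) follows by induction on $k$.

Now fix $i$ and write $\xi_i(\omega)=2\sqrt{x(1-x)}$ with $0<x\le1/2$. In the standard basis of qubit $i$, let $K_j=\langle j|\log\omega|j\rangle$ and $p_j=\mathrm{Tr}\langle j|\omega|j\rangle$. Jensen's inequality in an eigenbasis of $K_j$ gives $\mathrm{Tr}\,e^{K_j}\le p_j$. By the convexity of $\log\mathrm{Tr}\exp$,

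$$
\sqrt{x(1-x)}=\mathrm{Tr}\,e^{(K_0+K_1)/2}\le\sqrt{p_0p_1},
$$

so $p_0\le1-x$. The same convexity gives

$$
g_i(\omega)=\mathrm{Tr}\,e^{(1-s)K_0+sK_1}\le p_0^{1-2s}\big(x(1-x)\big)^s\le g(x).
$$

Thus $g(x_i)=g_i(\omega)$ has a solution with $0<x_i\le\min\{x,s\}$. It satisfies $h(x_i)\le h(x)=\mathcal E(\xi_i(\omega))$, and (10) completes the proof. ∎

### D. The interpolation

This subsection prepares the proofs of Lemmas 5 and 6.

**The dual functional.** For a positive definite state $\kappa$ of $n$ qubits, let $L_y=\mathrm{Tr}_{y^c}[\tau_s^{\otimes y^c}\log\kappa]$. For $a,b>0$ and real $c$, put

$$
\mathcal Z_y=\mathrm{Tr}\,e^{L_y/b},\qquad G_\kappa(a,b,c)=a\log\sum_ye^{c|y^c|/a}\mathcal Z_y^{\,b/a}.
$$

Two applications of the Gibbs principle give

$$
G_\kappa(a,b,c)=\max_{p,\,\omega}\Big\{aH(p)+\sum_yp(y)\big[bS(\omega_y)+c|y^c|\big]+\mathrm{Tr}\,\bar\kappa\log\kappa\Big\},
\tag{11}
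$$

where $\bar\kappa=\sum_yp(y)\,\omega_y\otimes\tau_s^{\otimes y^c}$. The maximizer is $\omega_y=e^{L_y/b}/\mathcal Z_y$ and $p(y)\propto e^{c|y^c|/a}\mathcal Z_y^{b/a}$. Since $\sup_\kappa\mathrm{Tr}\,\bar\kappa\log\kappa=-S(\bar\kappa)$, and profiles are averages over $U$,

$$
G_\kappa(a,b,c)\le nf\ \text{ for all }\kappa
\quad\Longleftrightarrow\quad
a\eta+br+c\nu-\zeta\le f\ \text{ for all profiles of length }n .
\tag{12}
$$

This is a Brascamp–Lieb duality of the kind studied in [32].

**The derivative along a path.** Let $a(b)>0$ and $c(b)$ be smooth. With $(p,\omega)$ the maximizer in (11),

$$
\frac{d}{db}G_\kappa=a'H(p)+\sum_yp(y)\big[S(\omega_y)+c'|y^c|\big].
\tag{13}
$$

Define $\vartheta(w)=(1+w)\log(1+w)-w\log w$ and

$$
w_b(x)=e^{c/a}g(x)^{b/a},\qquad \Psi_b(x)=\frac{a'\vartheta(w_b(x))+h(x)+c'w_b(x)}{1+w_b(x)} .
$$

Apply Lemma 4 to each $\omega_y$, obtaining numbers $x_{y,i}\in(0,s]$ for $i\in y$. Since $g_i(\omega_y)=\mathcal Z_{y\setminus i}/\mathcal Z_y$, we have $p(y\setminus i)=p(y)\,w_{y,i}$ with $w_{y,i}=w_b(x_{y,i})$. Consequently, for each $i$,

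$$
\sum_{y\ni i}p(y)(1+w_{y,i})=1,\qquad \Pr(Y_i=0)=\sum_{y\ni i}p(y)w_{y,i},\qquad H\big(Y_i\,|\,(Y_j)_{j\ne i}\big)=\sum_{y\ni i}p(y)\vartheta(w_{y,i}).
$$

These conditional entropies sum to at most $H(p)$, and $S(\omega_y)\ge\sum_{i\in y}h(x_{y,i})$. If $a'\ge0$, then (13) gives

$$
\frac{d}{db}G_\kappa\ge\sum_i\sum_{y\ni i}p(y)(1+w_{y,i})\Psi_b(x_{y,i})\ge n\inf_{0<x\le s}\Psi_b(x).
\tag{14}
$$

For a single qubit in the state $\tau_{\tilde q}$, and for either sign of $a'$, (13) gives exactly

$$
\frac d{db}G_{\tau_{\tilde q}}=\Psi_b(x),\qquad\text{where }\lambda(x)=\lambda(\tilde q)/b .
\tag{15}
$$

**The choice of path.** Fix $q\in(0,s)$. For $0<b<1$, define $t_b\in(0,q)$ and $v_b\in(0,1)$ by

$$
\lambda(t_b)=\lambda(q)/b,\qquad q(v_b,t_b)=q .
$$

Given $a(b)$, define $c(b)$ by $w_b(t_b)=v_b/(1-v_b)$. For $\kappa=\tau_q$, the maximizer in (11) then has closed probability $v_b$ and open state $\tau_{t_b}$. Thus $\bar\kappa=\tau_q$, and

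$$
f(b):=G_{\tau_q}=ah(v_b)+b(1-v_b)h(t_b)+cv_b-h(q).
$$

Moreover, $\partial_{\tilde q}G_{\tau_{\tilde q}}=\mathrm{Tr}\,\bar\kappa\,\partial_{\tilde q}\log\tau_{\tilde q}$ vanishes at $\tilde q=q$ for every $b$. Differentiating this identity in $b$ and using (15), we find

$$
\Psi_b(t_b)=f'(b),\qquad \frac{d\Psi_b}{dx}(t_b)=0 .
\tag{16}
$$

Equations (14) and (16) give the following criterion.

**(M)** On any interval of $b$ where $a'\ge0$ and $t_b$ minimizes $\Psi_b$ on $(0,s]$, the difference $G_\kappa-nf$ is nondecreasing in $b$, for every $n$ and $\kappa$.

### E. Proof of Lemma 5

The cases $\nu=0$ and $\nu=1$ follow from $\eta=0$ and $\zeta\ge r+\nu h(s)$. Let $0<\nu<1$, and first take any $t\in(0,s)$. Use the path with $q=q(\nu,t)$ and $a\equiv1$.

With $w=w_b(x)$,

$$
(1+w)\big[\Psi_b(x)-f'(b)\big]=h(x)+(c'-f')w-f' .
$$

Here $g(x)$ is a positive multiple of $w^{1/b}$, which is convex in $w$. By Lemma 1(a), the right side is convex in $w$. By (16), it vanishes together with its derivative at $x=t_b$, so it is nonnegative. Hence (M) applies on $(0,1)$.

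As $b\to1$, we have $v_b\to0$ and $e^c\to0$. Therefore $G_\kappa\to\log\mathrm{Tr}\,\kappa=0$, and likewise $f\to0$. It follows that $G_\kappa\le nf$ along the whole path.

At $b=\lambda(q)/\lambda(t)\in(0,1)$ we have $t_b=t$ and $v_b=\nu$. So (12) gives

$$
\eta-\zeta\le h(\nu)-h(q(\nu,t))+\max\{(1-\nu)h(t)-r,\,0\}.
$$

This inequality extends to $t\in\{0,s\}$ by continuity, and it implies the lemma. ∎

### F. Proof of Lemma 6

(a) We may take $U$ constant. Since $n(\eta+r+\nu\log2)=S(\mathbf YC^n)$, the claim is

$$
H(\mathbf Y|C^n)\le S(C^n).
$$

We use induction on $n$. Let $\kappa$ be the state of $C^n$, and measure qubit 1 as in (9), with outcome $j$. Given $j$, the remaining flags and qubits again form a flagged state. Data processing and the induction hypothesis give

$$
H(\mathbf Y|C^n)\le H(Y_1|C^n)+H(Y_2,\dots,Y_n\,|\,j,C_2,\dots,C_n)\le H(Y_1|C^n)+\tfrac12S(\kappa_0)+\tfrac12S(\kappa_1).
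$$

By (9), it remains to show that $H(Y_1|C^n)\le\mathrm{eq}(\kappa,J\kappa J)$.

Write $\kappa=\kappa_{\rm cl}+\kappa_{\rm op}$, where the two subnormalized parts correspond to position 1 being closed or open. Since $s=1/2$, we have $J\kappa_{\rm cl}J=\kappa_{\rm cl}$. Define a state of two classical bits $T,T'$ and $C^n$ by the blocks

$$
\tfrac12\kappa_{\rm op}\ \text{ at }(0,0),\qquad \tfrac12J\kappa_{\rm op}J\ \text{ at }(1,1),\qquad \tfrac12\kappa_{\rm cl}\ \text{ at }(0,1)\text{ and at }(1,0).
$$

In this state, $H(T'|TC^n)$ equals the original $H(Y_1|C^n)$, and $H(T'|C^n)=\mathrm{eq}(\kappa,J\kappa J)$. Strong subadditivity gives the required inequality.

(b) Use the path with $q=q(v,t)$, for $0<b\le1/2$. Put $\Sigma_b=q^{1/b}+(1-q)^{1/b}$. The definition of $G$ gives $f=b\log\Sigma_b-a\log(1-v_b)$. We choose

$$
a(b)=\frac{b\log\Sigma_b}{\log(1-v_b)}>0 ,
$$

so that $f\equiv0$.

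At $b=1/2$ we have $v_b=2q(1-q)=1-\Sigma_b$. This gives $a=1/2$ and $c=\frac12\log2$. By part (a) and (12), $G_\kappa\le0$ at this point for every $\kappa$.

Next we show that $\gamma:=b/a\le1$. For $b\le1/2$, the function $z\mapsto(\frac{1+z}2)^{1/b}-(\frac{1-z}2)^{1/b}$ is convex on $[0,1]$, with end values $0$ and $1$. Hence $(1-q)^{1/b}-q^{1/b}\le1-2q$, and

$$
1-v_b=\frac{1-2q}{1-2t_b}=\frac{(1-2q)\,\Sigma_b}{(1-q)^{1/b}-q^{1/b}}\ge\Sigma_b .
$$

This gives $a\ge b$.

We now verify the hypotheses of (M). Put $\xi=2g(x)$. Then $h(x)=\mathcal E(\xi)$ and $w=w_b(x)=K\xi^\gamma$, for some $K>0$ independent of $x$. The function

$$
\Xi=\frac{1+w}{w}\,\Psi_b=a'\,\frac{\vartheta(w)}w+\frac{\mathcal E(\xi)}w+c'
$$

vanishes together with its derivative at $x=t_b$, by (16). Differentiation gives

$$
w\,\frac{d\Xi}{dw}=\frac{\xi^{1-\gamma}}{K\gamma}\Big[(1-\gamma)\mathcal E'(\xi)+\gamma\Big(\mathcal E'(\xi)-\frac{\mathcal E(\xi)}\xi\Big)\Big]-a'\,\frac{\log(1+w)}w .
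$$

By Lemma 1 and $\gamma\le1$, the first term is nonnegative and nondecreasing in $w$. The whole expression vanishes at $t_b$, so $a'\ge0$. Since $\log(1+w)/w$ is decreasing, the whole expression is then nondecreasing. Thus $\Xi$ attains its minimum, zero, at $t_b$, and so does $\Psi_b$.

By (M), $G_\kappa\le0$ for all $b\le1/2$. Also $a(b)\le a(1/2)=1/2$.

Finally, take $b=\lambda(q)/\lambda(t)$, so that $(v_b,t_b)=(v,t)$. Since $v_b$ decreases with $b$, the assumption $v\ge2q(1-q)$ says that $b\le1/2$. Now (12) and $f=0$ give

$$
a\eta+br+c\nu\le\zeta,\qquad ah(v)+b(1-v)h(t)+cv=h(q).
$$

Subtracting $\phi=\nu/v$ times the second relation from the first proves the lemma. ∎
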